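# A nearest-neighbor ensemble of arbitrarily many classifiers and its optimality without data splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nearest-neighbor ensemble classifies a new observation by a vote among the data points whose vectors of individual predictions are closest to its own in Hamming distance. This method is known to be asymptotically optimal when the number of classifiers is fixed and they are fitted on separate data. We remove both restrictions for linear classifiers and covariates with a density. If the number of neighbors is large enough, the ensemble cannot overfit, however many classifiers it contains and however they depend on the labels. When tuned by resubstitution, it is asymptotically at least as good as the optimal combination of any fixed number of randomly chosen members, or of the best members if its weights are tuned too. The proofs rest on two inequalities that hold uniformly over all hyperplane arrangements. Optimality can fail for quadratic classifiers and for singular covariates. For random ensembles of unrestricted classifiers, universal optimality is possible if and only if the ensemble size is $O(\log n)$.

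**Keywords:** Classification, ensembles, nearest neighbors, Stone's lemma, metric learning.

## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\{0,1\}$, where the label $Y$ is to be predicted from $X$. Write $\mu$ for the law of $X$ and $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. The data $\mathbb T_n=\{(X_i,Y_i):i\le n\}$ are independent copies of $(X,Y)$. The error of a classifier $G$ is $L(G)=\mathbb P\{G(X)\ne Y\}$, computed with $G$ held fixed. Given classifiers $g_1,\dots,g_J$, the smallest error that a combination of them can have is
$$L^*(g_1,\dots,g_J)=\min_{G:\{0,1\}^J\to\{0,1\}}\mathbb P\{G(g_1(X),\dots,g_J(X))\neq Y\}.$$

Mojirsheibani [14] and Balakrishnan and Mojirsheibani [1] approach this error by voting among the observations whose predictions match those of $X$ exactly. Related methods appear in Biau et al. [3] and Cholaquidis et al. [6]. Since exact matches can be scarce, Mojirsheibani and Pouliot [15] use instead the $k$ nearest prediction vectors in Hamming distance. They prove asymptotic optimality when $J$ is fixed and the sample is split. For fixed $J$, however, exact matches eventually become plentiful. The case that motivates nearest neighbors, in which they stay scarce, requires $J$ to grow. This paper studies that case.

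Two bodies of work bear on the problem.

(a) *Nearest neighbors in a given metric.* Stone's [18] consistency proof rests on the fact that a point of $\mathbb R^d$ is the nearest neighbor of a bounded number of others. For other metric spaces, see Cérou and Guyader [5], Collins et al. [7] and Györfi et al. [10]. Pestov [16] completed the proof that the $k$-NN rule is universally consistent in a complete separable space exactly when its Nagata dimension is σ-finite. Hamming distances have no bound of Stone's kind, even for linear classifiers in the plane. Indeed, if each of many points on a circle is cut off by its own line, the center is the nearest neighbor of all of them. Biau et al. [2] study the Hamming distance of one particular label-free arrangement of hyperplanes. They point out that Stone's lemma is unavailable, and they assume both a density and an almost everywhere continuous regression function.

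(b) *Metrics learned from the data.* Hatko [11] proves consistency for families of distances chosen independently of the sample, or on a separate part of it. Verma and Branson [19] bound the sample complexity of learning Mahalanobis distances. The bounds of Schapire et al. [17] for weighted votes, and of Kozdoba and Mannor [13] for learned embeddings, do not grow with the number of components. They require a margin, or a Lipschitz loss, on the scale of the normalized vote or distance. Nearest neighbors are decided by arbitrarily small differences of distances. Moreover, the circle example shows that Hamming balls have unbounded VC dimension.

We show that a density overcomes both obstacles for linear classifiers, with constants that do not depend on the ensemble. Section 2 states the results. Section 3 gives two examples that mark their limits. The proofs are in Section 4.

## 2 Main results

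An *ensemble* $\mathcal E$ is a finite list of classifiers $g_1,\dots,g_J$ with weights $w_j\ge0$ that sum to one. Its Hamming distance is
$$\rho(x,y)=\sum_{j=1}^J w_j\,|g_j(x)-g_j(y)|.$$
Equal weights give the distance used in [15]. The ensemble is *linear* if each $g_j$ is constant or is the indicator of an open or closed halfspace. Linear discriminants, logistic regression, linear support vector machines and decision stumps all qualify.

A *ball function* with center $x$ equals $1$ on $\{\rho(x,\cdot)<r\}$, a constant in $[0,1]$ on $\{\rho(x,\cdot)=r\}$, and $0$ elsewhere, for some radius $r$. Of two ball functions with the same center, one dominates the other. For $0<p\le1$, let $K_p(x,\cdot)$ and $\widehat K_p(x,\cdot)$ be ball functions with center $x$ and integral $p$ under $\mu$ and under the empirical measure $\mu_n$, respectively. Put
$$\widehat\eta_k(x)=\frac1k\sum_{i=1}^nY_i\,\widehat K_{k/n}(x,X_i),\qquad T_ph(x)=\frac1p\int K_p(x,y)h(y)\,\mu(dy).$$
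Thus $\widehat\eta_k$ is the proportion of ones among the $k$ nearest neighbors, averaged over random tie-breaking, and $T_{k/n}\eta$ is its population version. The combined classifier with threshold $\tau\in[0,1]$, and its resubstitution error with margin $\theta$, are
$$G_{\mathcal E,k,\tau}(x)=\mathbb I\{\widehat\eta_k(x)>\tau\},\qquad \widehat L_\theta(\mathcal E,k,\tau)=\frac1n\sum_{i=1}^n\mathbb I\{(2Y_i-1)(\widehat\eta_k(X_i)-\tau)\le\theta\}.$$
The margin concerns the vote of the neighbors. None is imposed on the distances.

We begin with the two geometric facts. Let
$$\sigma(x,y,z)=\operatorname{sign}\big(\rho(x,y)-\rho(x,z)\big)\in\{-1,0,1\}.$$
Call a triple *$\delta$-unstable* if $\sigma$ can be changed by moving each of its points a Euclidean distance less than $\delta$. Let $\mathbb B$ be the unit ball of $\mathbb R^d$.

**Proposition 1** *For every linear ensemble, the $\delta$-unstable triples in $\mathbb B^3$ have Lebesgue measure at most $C_d\,\delta^{1/3}$, where $C_d$ depends only on $d$.*

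The second fact replaces Stone's lemma.

**Proposition 2** *Consider a linear ensemble and a bounded convex set $Q\subset\mathbb R^d$. Let $K$ be measurable, and suppose that for each $x\in Q$, $K(x,\cdot)$ is a ball function with center $x$ and $\int_QK(x,z)\,dz\le v$. Then*
$$\int_QK(x,y)\,dx\le2^{d+1}v\qquad\text{for every }y\in\mathbb R^d.$$

We use the following assumptions, the second only to obtain a rate. Nothing is assumed about $\eta$.

**Assumption D.** $X$ has a density $f$.

**Assumption M.** $\mathbb E[\|X\|^a+f(X)^a]<\infty$ for some $a>0$.

**Theorem 1** *Under Assumption D there are statistics $D_n$ of $\mathbb T_n$, and numbers $\Delta_n\to0$ depending only on $f$, such that $\mathbb ED_n\le\Delta_n$ and the following holds. Simultaneously for all linear ensembles of all sizes, all $k\le n$, all $\tau$ and all $\theta\in(0,1]$,*
$$\int|\widehat\eta_k-T_{k/n}\eta|\,d\mu\le\frac nk\,D_n,\qquad L(G_{\mathcal E,k,\tau})\le\widehat L_\theta(\mathcal E,k,\tau)+\frac{n}{k\theta}\,D_n.\tag{1}$$
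*If Assumption M also holds, then $\Delta_n=O(n^{-c})$ for some $c=c(d,a)>0$.*

Here $D_n$ depends on the underlying distribution, but not on the ensemble. Because (1) is simultaneous, the classifiers, their number and their weights may be arbitrary functions of the labeled data.

Let $\mathcal M_n$ be any nonempty family of linear ensembles, possibly depending on $\mathbb T_n$, and let $\theta_n\in(0,1]$ tend to zero. Define $\widehat G_n$ to be the classifier $G_{\mathcal E,k,\tau}$ given by a (measurable) minimizer of
$$\widehat L_{\theta_n}(\mathcal E,k,\tau)\qquad\text{over }\ \mathcal E\in\mathcal M_n,\quad n\theta_n\le k\le n,\quad 0\le\tau\le1.\tag{2}$$
We compare it with the optimal combination of $s$ members drawn according to their weights:
$$L_s^*(\mathcal E)=\sum_{j_1,\dots,j_s}w_{j_1}\cdots w_{j_s}\,L^*(g_{j_1},\dots,g_{j_s}).$$

**Theorem 2** *Under Assumption D, for each $s\ge1$ there are numbers $b_n\to0$, depending only on $f$, $s$ and $(\theta_n)$, such that*
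$$L(\widehat G_n)\le\inf_{\mathcal E\in\mathcal M_n}L_s^*(\mathcal E)+b_n+2D_n/\theta_n^2 .$$

The last term tends to zero in mean if $\Delta_n/\theta_n^2\to0$. Such sequences exist for every density. Under Assumption M, the choice $\theta_n=1/\log n$ always works.

**Corollary 1** *Suppose that Assumption D holds and $\Delta_n/\theta_n^2\to0$. Let $\widehat g_{n,1},\dots,\widehat g_{n,J_n}$ be any number of linear classifiers fitted in any way to the full sample. Fix $s$, and let $o(1)$ denote terms that tend to zero in mean.*

*(i) If $\mathcal M_n$ contains only the equally weighted ensemble $\mathcal E_n$ of these classifiers, then $L(\widehat G_n)\le L_s^*(\mathcal E_n)+o(1)$.*

*(ii) If $\mathcal M_n$ consists of all their weightings, then*
$$L(\widehat G_n)\le\min_{j_1,\dots,j_s}L^*(\widehat g_{n,j_1},\dots,\widehat g_{n,j_s})+o(1)\le\min_{j\le J_n}L(\widehat g_{n,j})+o(1).$$

*(iii) If $\mathcal M_n$ consists of all linear ensembles of all sizes, then $\mathbb EL(\widehat G_n)$ converges to the Bayes error.*

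Part (ii) tolerates any number of poor classifiers. In part (iii), the training error is minimized over arbitrarily many hyperplanes, with no penalty on their number or weights.

We next consider random ensembles in the sense of Breiman [4]. Let $g_j=g(\cdot,\Theta_j)$, where $g$ is jointly measurable and $\Theta_1,\Theta_2,\dots$ are iid and independent of the data. Let $J_n\to\infty$. Write $G_{n,k}$ for the nearest-neighbor combination of $g_1,\dots,g_{J_n}$ with equal weights and $\tau=1/2$. In this setting we can ask for optimality against all $J_n$ classifiers:
$$\mathbb E\big[L(G_{n,k_n})-L^*(g_1,\dots,g_{J_n})\big]\longrightarrow0.\tag{3}$$

**Theorem 3**

*(i) If the classifiers are linear and Assumption D holds, then (3) holds for every sequence $J_n\to\infty$, whenever $k_n\to\infty$ and $k_n/n\to0$.*

*(ii) If $J_n=O(\log n)$, then (3) holds for all classifiers and all distributions on any measurable space, whenever $k_n\to\infty$ and $k_n=O(n^{1-a})$ for some $a>0$.*

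*(iii) If $J_n/\log n$ is unbounded, there are a distribution and a random ensemble for which $\mathbb EL^*(g_1,\dots,g_{J_n})\to0$, but $\limsup_n\mathbb E\min_{k\le n}L(G_{n,k})\ge1/3$.*

**Remark 1** With equal weights, $L_s^*(\mathcal E)\le L^*(g_1,\dots,g_J)+J(1-1/J)^s$. For fixed $J$, Corollary 1(i) therefore gives the optimality property of [15], without splitting and without the assumption made there that the oracle error converges. For unrestricted $J$, a bound that is uniform in $\eta$, as Theorem 2 is, cannot use $L^*(g_1,\dots,g_J)$. To see this, cut $[0,1]$ into $n^2$ equal intervals by stumps and label the intervals by coin tosses. Then $L^*=0$, while every rule has average error at least $1/2-o(1)$.

**Remark 2** Criterion (2) differs from the resubstitution criterion of [15] by its threshold, its margin and its lower bound on $k$. Some lower bound is necessary, since $k=1$ fits the data perfectly once the classifiers separate the observations. Under Assumption M, the first bound in (1) tends to zero when $k/n^{1-c}\to\infty$. We do not know the smallest admissible order of $k$, and the exponents have not been optimized.

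**Remark 3** The proofs of Theorems 1 and 2 are unchanged if the weights are replaced by a probability measure on linear classifiers. If $\psi$ is monotone with values in $[0,1]$, then $|\psi(u)-\psi(v)|=\int_0^1|\mathbb I\{\psi(u)>t\}-\mathbb I\{\psi(v)>t\}|\,dt$. The theorems therefore cover the $\ell_1$ distance between vectors of logistic probabilities, such as the first hidden layer of a sigmoid network of any width.

## 3 Examples

**Example A** *(Linearity and the density are both needed).*

Let $X$ be uniform on $[0,1]$, with halves $A_0$ and $A_1$, and fix an integer $R\ge20$. Divide $A_b$ into a *background* interval of length $1/3$ with label $b$, and $R$ blocks of length $1/(6R)$. Cut block $i$ into $(7R)^i$ *cells* of equal length $m_i$. The ranges $[m_i/(2R),3m_i]$ are then disjoint. The first $1/R$ of each cell is its *core* and has label $b$. The rest has label $1-b$ and is cut into $n^2$ equal *fragments*. The distribution does not depend on $n$.

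The ensemble $\mathcal E_n$ consists of indicators of intervals. It gives weight $1/2$ to $A_1$, shares weight $1/4$ equally among the cells, and shares weight $1/4$ equally among the fragments. The half and the cells determine $Y$ outside the cores, whose total length is $1/(3R)$. Hence $L_s^*(\mathcal E_n)\le1/R$ for some $s$ and all $n$.

Consider $x\in A_b$ in a fragment of block $i$ that contains no observation. The fragments that do contain one have total length $o(1)$. The neighbors of $x$ come in this order: its core, the rest of its cell, the background of $A_b$, the other cells of $A_b$, and the other half. By the law of large numbers, the following holds almost surely for all large $n$.

Suppose first that $k$ is at most the number of observations in each half. If $k/n<m_i/(2R)$, all the neighbors of $x$ have label $b$. If $k/n>3m_i$, the proportion with label $1-b$ is at most $1/3+o(1)$. Apart from one block in each half, then, $\widehat\eta_k<1/2$ at such points of $A_0$, whose label is 1, and $\widehat\eta_k>1/2$ at such points of $A_1$, whose label is 0. Every threshold misclassifies one of these two groups.

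If instead $k$ exceeds the number of observations in some half, then $\widehat\eta_k$ is constant on that half. The two cases together give
$$\liminf_n\ \min_{k,\tau}L(G_{\mathcal E_n,k,\tau})\ge(1-1/R)^2/6>1/7 .$$
Thus Theorem 2 fails for quadratic classifiers and for trees with two splits. The indicator of an interval is a linear classifier of $(X,X^2)$, so the theorem also fails for linear classifiers in the plane without Assumption D.

**Example B** *(More than $O(\log n)$ classifiers).*

This example proves Theorem 3(iii). It uses the device of masking a continuous class by atoms, familiar from inconsistency examples for $k$-NN; see [5, 7].

We choose integers $1=N_0,N_1,\dots$ below, with $N_{t-1}$ dividing $N_t$ and $N_t>2^tN_{t-1}$. The *nodes of level $t$* are the intervals $[(i-1)/N_t,i/N_t)$. The parent of a node is the node one level up that contains it, and the root is its own parent. The covariate space is the disjoint union of $[0,1)$ and the set of nodes. The points of $[0,1)$ have label 1 and carry mass $1/3$, spread uniformly. The nodes have label 0. The root has mass $1/2$, and the nodes of level $t\ge1$ share mass $2^{-t}/6$ equally. For every node $I$, the mass of its parent exceeds the mass of the points in $I$.

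To generate a classifier, draw a level $T$ with $\mathbb P\{T>t\}=(3/4)^t$, and mark the intervals of level $T$ independently with probability $1/4$. Predict 1 at the points and nodes contained in a marked interval. Almost surely, $Y=0$ exactly when the whole sequence $(g_j(X))_{j\ge1}$ equals that of some node. Martingale convergence gives $\mathbb EL^*(g_1,\dots,g_J)\to0$.

Let $\bar\rho=\mathbb E\rho$. If the smallest node $I$ containing two points $x,x'$ has level $t$, then
$$\bar\rho(x,x')=\tfrac38(3/4)^t,\qquad\bar\rho(x,\text{parent of }I)\le\tfrac13(3/4)^t.\tag{4}$$
Given $N_1,\dots,N_s$, choose $n=n_s>n_{s-1}$, and then $N_{s+1}$, so that each of the following events has probability at least $1-1/s$.

1. For each node $I$ of level at most $s$, the sample has more copies of the parent of $I$ than points in $I$.
2. $|\rho(X,X_i)-\bar\rho(X,X_i)|<(3/4)^s/48$ for all $i\le n$.
3. No observation with label 1 shares an interval of level $s+1$ with $X$.

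The law of large numbers provides the first event. Hoeffding's inequality provides the second, whatever the later $N_t$ are, because $J_n/\log n$ is unbounded. For the third, take $N_{s+1}\ge sn_s$.

Suppose these events occur and $X\in[0,1)$. Fix any $k$. If some observations with label 1 receive positive weight, choose the one whose smallest common node $I$ with $X$ has the lowest level. That level is at most $s$, and all such observations lie in $I$. By (4) and event 2, every copy of the parent of $I$ is strictly closer than the chosen observation, and so receives full weight. By event 1, $\widehat\eta_k(X)<1/2$. Hence $X$ is misclassified for all $k$ at once, and $\mathbb E\min_kL(G_{n_s,k})\ge1/3-3/s$.

## 4 Proofs

Norms of functions are taken with respect to $\mu$, and $C$ denotes constants depending only on $d$. A linear classifier changes value at most once along a segment. Therefore, for linear ensembles,
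$$\rho(x,m)+\rho(m,y)=\rho(x,y)\qquad\text{whenever }m\in[x,y].\tag{5}$$

For a probability measure $\pi$, let $\alpha_\pi(x,y)$ and $\beta_\pi(x,y)$ be the masses of $\{\rho(x,\cdot)<\rho(x,y)\}$ and $\{\rho(x,\cdot)\le\rho(x,y)\}$. With $U$ an independent uniform variable on $[0,1]$, define the *randomized rank*
$$V_\pi(x,y)=(1-U)\,\alpha_\pi(x,y)+U\beta_\pi(x,y).$$
If $X'\sim\pi$, then $V_\pi(x,X')$ is uniform on $[0,1]$. Moreover, $\mathbb P\{V_\pi(x,X')\le p\mid X'\}$ equals $K_p(x,X')$ when $\pi=\mu$, and $\widehat K_p(x,X')$ when $\pi=\mu_n$.

PROOF OF THEOREM 1

Let $\omega(\delta)$ be the supremum, over linear ensembles, of the $\mu^{\otimes3}$-measure of the $\delta$-unstable triples. Rescaling Proposition 1 gives, for $R\ge1$,
$$\omega(\delta)\le3\,\mathbb P\{\max(\|X\|,f(X))>R\}+CR^{3d+3}\delta^{1/3}.\tag{6}$$
Thus $\omega(\delta)\to0$ as $\delta\to0$. Under Assumption M, the choice $R=\delta^{-1/(18d+18)}$ gives a polynomial rate.

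Put $h=n^{-1/(4d)}$. Partition $\mathbb R^d$ into the $O(\sqrt n)$ grid cubes of side $h$ that meet $[-1/h,1/h]^d$, and the remaining set $A_\infty$. With $P$ the law of $(X,Y)$ and $P_n$ the empirical law, let
$$\xi_n=\sum_{A}\sum_{y=0,1}\big|(P_n-P)(A\times\{y\})\big|,$$
where $A$ runs over the partition. By the Cauchy–Schwarz inequality, $\mathbb E\xi_n\le Cn^{-1/4}$. Define
$$\delta_n=2\sqrt d\,h,\qquad\gamma_n=\min\{1,\xi_n+\mu(A_\infty)\},\qquad\zeta=\omega(\delta_n)+3\gamma_n,\qquad D_n=9\sqrt\zeta .$$
The assertions about $\mathbb ED_n$ follow from (6) and Jensen's inequality.

Now fix the data and any linear ensemble. A maximal coupling of cells and labels gives $(X,Y)\sim P$ and $(X^*,Y^*)\sim P_n$ with
$$\mathbb P\{\|X-X^*\|\ge\delta_n\ \text{ or }\ Y\ne Y^*\}\le\gamma_n .$$
Take two further independent copies of this coupling, marked with one and two primes. Let $Z$ be either $X$ or $X^*$. By the definition of $\omega$,
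$$\mathbb P\{\sigma(X,X',X'')\ne\sigma(Z,X'^*,X''^*)\}\le\zeta .$$
The masses $\alpha$ and $\beta$ are the probabilities of $\{\sigma=1\}$ and $\{\sigma\ge0\}$ over the third point. Hence $V=V_\mu(X,X')$ and $V^*=V_{\mu_n}(Z,X'^*)$, formed with the same $U$, satisfy $\mathbb E|V-V^*|\le\zeta$. With $p=k/n$, the events $\{V\le p\}$ and $\{V^*\le p\}$ therefore differ with probability at most
$$\mathbb P\{|V-p|\le\sqrt\zeta\}+\mathbb P\{|V-V^*|>\sqrt\zeta\}\le3\sqrt\zeta .$$
Given $(X,X^*)$, the variables $Y'\,\mathbb I\{V\le p\}$ and $Y'^*\,\mathbb I\{V^*\le p\}$ have means $p\,T_p\eta(X)$ and $p\,\widehat\eta_k(Z)$. Since $\gamma_n\le\sqrt\zeta$, we obtain
$$\mathbb E|\widehat\eta_k(Z)-T_p\eta(X)|\le4\sqrt\zeta/p,\qquad Z\in\{X,X^*\}.\tag{7}$$
The case $Z=X$ gives the first bound in (1).

If $(X,Y)$ is misclassified, $Y^*=Y$, and $|\widehat\eta_k(X)-\widehat\eta_k(X^*)|\le\theta$, then $(X^*,Y^*)$ is counted in $\widehat L_\theta$. By (7) and Markov's inequality, $L\le\widehat L_\theta+\gamma_n+8\sqrt\zeta/(p\theta)$, which gives the second bound. The same argument also yields
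$$\widehat L_\theta(\mathcal E,k,\tau)\le\mathbb P\{(2Y-1)(T_p\eta(X)-\tau)\le2\theta\}+D_n/(p\theta).\tag{8}$$
□

PROOF OF THEOREM 2

We need two lemmas, both under Assumption D.

**Lemma 1** *For each $\epsilon>0$ there is $\Gamma=\Gamma(f,\epsilon)$ such that $\|T_ph\|_1\le\epsilon+\Gamma\|h\|_1$ for all linear ensembles, all $p$, and all measurable $h$ with $|h|\le1$.*

For a fixed ensemble, a *random feature* is the function
$$\phi(y)=\big(g(y),\,\sigma(Z,y,Z')\big),$$
where $g$ is drawn according to the weights, $Z,Z'\sim\mu$, and the three are independent. Independently of $\phi$, let $(X,\widetilde X)$ have law $p^{-1}K_p(x,y)\,\mu(dx)\mu(dy)$.

**Lemma 2** *There is a nondecreasing function $\kappa\le1$, depending only on $f$, with $\kappa(0+)=0$ and $\mathbb P\{\phi(X)\ne\phi(\widetilde X)\}\le\kappa(p)$ for all linear ensembles.*

Fix a linear ensemble and $0<\epsilon\le1/4$. We shall find a scale $p$ at which $T_p\eta$ is close to a conditional expectation. The method is the energy increment argument of regularity lemmas; see Frieze and Kannan [9], and Ishigami [12] for random refinements.

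Let $\phi_1,\phi_2,\dots$ be independent random features. With the features held fixed, let $\eta_N$ be the conditional expectation of $\eta$ under $\mu$ given $\phi_1,\dots,\phi_N$. The numbers $e_N=\mathbb E\|\eta_N\|_2^2$ lie in $[0,1]$, and $\mathbb E\|\eta_M-\eta_N\|_2^2=e_M-e_N$ for $M\ge N$. By Lemma 2,
$$\mathbb E\|T_p\eta_N-\eta_N\|_1\le N\kappa(p).\tag{9}$$
We also claim that
$$\mathbb E\|T_p(\eta-\eta_M)\|_1\le\sqrt2\,p^{-1}(e_{M+1}-e_M)^{1/4}.\tag{10}$$

To prove this, put $H_x(u)=u\,T_u(\eta-\eta_M)(x)$ and $H_x(0)=0$. This function is 1-Lipschitz, and it is affine on each interval $[\alpha_\mu(x,y),\beta_\mu(x,y)]$. Its values at the two endpoints are the integrals of $\eta-\eta_M$ over the open and closed balls with center $x$ and radius $\rho(x,y)$.

When $(x,y)$ is the pair $(Z,Z')$ that defines $\phi_{M+1}$, both balls are determined by $\phi_{M+1}$. Both integrals are then at most $\|\eta_{M+1}-\eta_M\|_2$ in absolute value. Since the randomized rank of $Z'$ is uniform,
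$$\mathbb E\int\!\!\int_0^1|H_x(u)|\,du\,\mu(dx)\le(e_{M+1}-e_M)^{1/2}.$$
A 1-Lipschitz function that vanishes at 0 satisfies $H_x(p)^2\le2\int_0^1|H_x|$. Now (10) follows from Jensen's inequality.

Let $I=\lceil\Gamma^2/\epsilon^2\rceil$ and $N_1=s$. For $i\le I$, choose $p_i\in(0,1]$ with $N_i\kappa(p_i)\le\epsilon$, and put $N_{i+1}=N_i+\lceil4(\epsilon p_i)^{-4}\rceil$. These numbers depend only on $f$, $s$ and $\epsilon$.

Some $i\le I$ has $e_{N_{i+1}}-e_{N_i}\le1/I$. For this $i$, some $M\in[N_i,N_{i+1})$ has $e_{M+1}-e_M\le(\epsilon p_i)^4/4$. Write $p=p_i$ and $N=N_i$, and decompose
$$T_p\eta-\eta_N=T_p(\eta-\eta_M)+T_p(\eta_M-\eta_N)+(T_p\eta_N-\eta_N).$$
By (10), Lemma 1 and (9), the expected $L_1$ norms of these terms are at most $\epsilon$, $2\epsilon$ and $\epsilon$.

Take $n$ so large that $2\theta_n\le\epsilon$ and $\min_ip_i\ge\max\{\theta_n,1/(n\epsilon)\}$. Then $k=\lceil np\rceil$ is allowed in (2), and $|T_{k/n}\eta-T_p\eta|\le1/(np)\le\epsilon$. Hence
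$$\mathbb E\|T_{k/n}\eta-\eta_N\|_1\le5\epsilon.\tag{11}$$

Draw $\tau$ uniformly from $[\frac12-\sqrt\epsilon,\frac12+\sqrt\epsilon]$. The rule $\mathbb I\{\eta_N>1/2\}$ is optimal among functions of the first $N$ features, and $N\ge s$. Its expected error is therefore at most $L_s^*(\mathcal E)$. Replacing $1/2$ by $\tau$ adds at most $2\sqrt\epsilon$. If the rule $\mathbb I\{\eta_N>\tau\}$ is correct at $(X,Y)$ while $(2Y-1)(T_{k/n}\eta(X)-\tau)\le2\theta_n$, then
$$|\eta_N(X)-\tau|\le|T_{k/n}\eta(X)-\eta_N(X)|+2\theta_n .$$
By (11), this event has probability at most $6\sqrt\epsilon$. Consequently, for some fixed $\tau$,
$$\mathbb P\{(2Y-1)(T_{k/n}\eta(X)-\tau)\le2\theta_n\}\le L_s^*(\mathcal E)+8\sqrt\epsilon .$$

Apply this to each $\mathcal E\in\mathcal M_n$. By (8), the definition of $\widehat G_n$, and (1),
$$L(\widehat G_n)\le\inf_{\mathcal E\in\mathcal M_n}L_s^*(\mathcal E)+8\sqrt\epsilon+2D_n/\theta_n^2 .$$
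The required size of $n$ depends only on $f$, $s$, $\epsilon$ and $(\theta_n)$. Since $\epsilon$ is arbitrary, the theorem follows. □

PROOF OF COROLLARY 1

Part (i) is Theorem 2. If $\mathcal E$ puts equal weights on $g_1,\dots,g_s$, then $L_{s'}^*(\mathcal E)\le L^*(g_1,\dots,g_s)+s(1-1/s)^{s'}$. Applying Theorem 2 with $s'$ arbitrarily large gives (ii). The same argument gives (iii), because Boolean combinations of finitely many halfspaces approximate the Bayes classifier in $\mu$-measure. □

PROOF OF THEOREM 3

Part (iii) was proved in Example B. For the other parts, write $J=J_n$ and $k=k_n$. Let $\bar\eta_J$ be the conditional expectation of $\eta$ given $g_1,\dots,g_J$, with the classifiers held fixed. Then $T_p\eta=T_p\bar\eta_J$. Since $\widehat\eta_k$ is a function of the predictions, the plug-in inequality [8, Theorem 2.2] bounds the expression in (3) by $2\,\mathbb E\|\widehat\eta_k-\bar\eta_J\|_1$.

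We use the standard conditioning on the $(k+1)$st neighbor; see [5, 10]. For fixed $x$, order the observations by independently randomized ranks. This breaks ties at random. Given that the $(k+1)$st rank is $p$, the sum of the first $k$ labels is binomial with parameters $k$ and $T_p\eta(x)$. The law of this rank is Beta$(k+1,n-k)$, whatever $x$ and the ensemble are. With $p_n$ an independent variable having that law, Jensen's inequality gives
$$\mathbb E\|\widehat\eta_k-\bar\eta_J\|_1\le\frac1{2\sqrt k}+\mathbb E\|T_{p_n}\bar\eta_J-\bar\eta_J\|_1,\qquad\mathbb Ep_n=\frac{k+1}{n+1}.\tag{12}$$

(i) By exchangeability and Lemma 2, $\mathbb P\{g_j(X)\ne g_j(\widetilde X)\}\le\kappa(p)$ for each $j\le J$. By Lemma 1, the last expectation in the inequality in (12) is therefore at most
$$\epsilon+(\Gamma+1)\,\mathbb E\|\bar\eta_J-\bar\eta_s\|_1+s\,\mathbb E\kappa(p_n),\qquad s\le J.$$
Let $n\to\infty$, then let $s\to\infty$ and use martingale convergence, and finally let $\epsilon\to0$.

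(ii) Let $m_J(x)$ be the mass of $\{\rho(x,\cdot)=0\}$. If $m_J(x)\ge p$, then $T_p\bar\eta_J(x)=\bar\eta_J(x)$. It thus suffices to show that $\mathbb P\{m_J(X)<p_n\}\to0$.

Fix $\epsilon\le1/2$. Approximating $\{g=1\}$ by a finite union of measurable rectangles gives a function $\tilde g$ with $\mathbb P\{g(X,\Theta_1)\ne\tilde g(X,\Theta_1)\}\le\epsilon$. It depends on $x$ only through a finite partition, with $M$ sets say. Given the $\Theta_j$, the predictions are determined by the set containing $X$ and the $J$ indicators of $g\neq\tilde g$. Their conditional entropy is therefore
$$\mathbb E\log\frac1{m_J(X)}\le\log M+J\Big(\epsilon\log\frac1\epsilon+(1-\epsilon)\log\frac1{1-\epsilon}\Big).$$
As $\epsilon$ is arbitrary, the left side is $o(J_n)=o(\log n)$. By Markov's inequality, both $\mathbb P\{m_J(X)<n^{-a/2}\}$ and $\mathbb P\{p_n>n^{-a/2}\}$ tend to zero. □

PROOF OF LEMMA 1

Choose disjoint cubes $Q_1,\dots,Q_N$ and constants $c_i>0$ such that $f_0=\sum_ic_i\mathbb I_{Q_i}$ satisfies $\int|f-f_0|\,dx\le\epsilon'$, where $\epsilon'=\epsilon/(1+2^{d+2})$. If $2p>\min_ic_i\operatorname{vol}(Q_i)$, the trivial bound $\|T_ph\|_1\le\|h\|_1/p$ suffices.

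Otherwise, for $x\in Q_i$, let $K'(x,\cdot)$ be a ball function with center $x$ and $c_i\int_{Q_i}K'(x,z)\,dz=2p$. By Proposition 2,
$$c_i\int_{Q_i}K'(x,y)\,dx\le2^{d+2}p\qquad\text{for all }y.\tag{13}$$
For $x\in Q_i$, put $b(x)=\int_{Q_i}K'(x,z)|f(z)-f_0(z)|\,dz$. By (13), $\int bf_0\,dx\le2^{d+2}p\epsilon'$.

If $b(x)<p$, then $\int K'(x,\cdot)\,d\mu>p$, so $K'(x,\cdot)$ dominates $K_p(x,\cdot)$. Since $|T_ph|\le1$, it follows that for every $x\in\bigcup_iQ_i$,
$$|T_ph(x)|\le\frac{b(x)}p+\frac1p\int K'(x,y)|h(y)|\,\mu(dy).$$
Integrate against $f_0$, use (13), and add $\epsilon'$ to pass from $f_0$ to $f$. This gives $\|T_ph\|_1\le\epsilon+2^{d+2}N\|h\|_1$. □

PROOF OF LEMMA 2

Fix $t\in(0,1)$ and put $X^\pm=X\pm t(X-Z)$. Let $r(x)$ be the radius of $K_p(x,\cdot)$, and let $S=\{(x,y):\rho(x,y)<r(x)\}$. Then $(\mu\otimes\mu)(S)\le p$.

The pair $(X,X^\pm)$ has a density that does not involve the ensemble. Restricted to $\{f(X^\pm)>0\}$, its law is absolutely continuous with respect to $\mu\otimes\mu$. Hence
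$$\limsup_{p\to0}\ \sup_{\mathcal E}\ \mathbb P\{(X,X^\pm)\in S\}\le\mathbb P\{f(X^\pm)=0\}.\tag{14}$$
The right side tends to zero with $t$, because given $Z$, the density of $X^\pm$ converges to $f$ in $L_1(dx)$.

Outside the two events on the left of (14), we have $\rho(X,\widetilde X)\le r(X)\le\rho(X,X^\pm)$. The points $Z,X^-,X,X^+$ lie on a line in this order. By (5) and the triangle inequality, both $\rho(Z,X)$ and $\rho(Z,\widetilde X)$ then lie between $\rho(Z,X^-)$ and $\rho(Z,X^+)$. So the second components of $\phi(X)$ and $\phi(\widetilde X)$ agree unless $\sigma(Z,X^-,Z')\ne\sigma(Z,X^+,Z')$. This last event has probability at most
$$\omega(\sqrt t)+\mathbb P\{\|X-Z\|\ge t^{-1/2}\}.$$

For the first components,
$$\mathbb P\{g(X)\ne g(\widetilde X)\}=\mathbb E\rho(X,\widetilde X)\le\mathbb P\{(X,X^-)\in S\}+\mathbb E\rho(X,X^-).$$
The last term is at most $\mathbb P\{\|X-Z\|\ge t^{-1/2}\}$ plus the largest $\mu$-mass of a slab of width $2\sqrt t$. That mass tends to zero with $t$, because $\mu$ has a density. All these bounds are uniform in the ensemble. Let $p\to0$ and then $t\to0$. □

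PROOF OF PROPOSITION 1

Put $t=\delta^{1/3}$. We may assume that $t\le1/6$. Constant classifiers do not contribute to $\rho$, and complementing a classifier does not change $\rho$. So we may take each classifier to be $g=\mathbb I\{a>0\}$, where $a$ is affine with a gradient of unit length.

For $v=(x,y,z)$, write $F(v)=\rho(x,y)-\rho(x,z)$. We construct a map $v\mapsto\bar v$, close to the identity, such that for most $v$ the value $F(\bar v)$ dominates $F$ on the entire $\delta$-neighborhood of $v$.

*Step 1: moving along a ray.* Given $x$ and $q$, let $W(q)$ be the total weight of the classifiers with $|a(q)|\le t^2$. Let $W(q,x)$ be the total weight of those that also have $|a(x)|\le3t$. Put $q^\pm=q\pm t(q-x)$. We claim that if $x',u^-,u^+$ are within $\delta$ of $x,q^-,q^+$, then
$$\rho(x',u^+)-\rho(x',u^-)\ge W(q)-2W(q,x).\tag{15}$$
Each classifier contributes its weight times $\psi=|g(x')-g(u^+)|-|g(x')-g(u^-)|$ to the left side. There are three cases. In the last two we treat one sign, the other being symmetric.

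- If $|a(q)|\le t^2$ and $|a(x)|\le3t$, we use $\psi\ge-1$.
- If $|a(q)|\le t^2$ and $a(x)>3t$, then $a(x')>0$ and $a(u^-)>2t^2-t^3>0$, while $a(u^+)<-2t^2+2t^3<0$. So $\psi=1$.
- If $a(q)>t^2$, then $\psi\ge0$. Indeed, $\psi=-1$ requires $g(x')=g(u^+)\ne g(u^-)$. The segment $[x',u^+]$ passes within $\delta$ of $q$, so the common value is 1. Then $a(x)\ge-\delta$, and $a(u^-)\ge(1-t)t^2-t\delta-\delta>0$, a contradiction.

Summing over the classifiers proves (15).

*Step 2: moving all three points.* Define
$$q_1=x+\frac{y-x}{1-t},\qquad q_2=x+\frac{z-x}{1+t},$$
so that $q_1^-=y$ and $q_2^+=z$. Put
$$\bar y=q_1^+,\qquad\bar z=q_2^-,\qquad\bar x=x+t(\bar z-\bar y),\qquad\bar v=(\bar x,\bar y,\bar z).$$
Let each point of $v'=(x',y',z')$ be within $\delta$ of the corresponding point of $v$. Two applications of (15) give
$$F(x',\bar y,\bar z)-F(v')\ge\sum_{i=1,2}\big[W(q_i)-2W(q_i,x)\big].\tag{16}$$

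Next, a classifier contributes negatively to $F(\bar v)-F(x',\bar y,\bar z)$ only if $g(\bar x)=g(\bar y)\ne g(\bar z)=g(x')$. It then contributes $-2$ times its weight. Up to a change of sign, we then have $a(\bar x),a(\bar y)\le0\le a(x'),a(\bar z)$. Hence
$$-\delta\le a(x)=a(\bar x)-t\big(a(\bar z)-a(\bar y)\big)\le-t\big(a(\bar z)-a(\bar y)\big)\le0 .$$
It follows that $|a(x)|\le t^3$ and $|a(\bar y)|\le t^2$. Since $q_1\in[x,\bar y]$, this classifier is counted in $W(q_1,x)$. Thus
$$F(\bar v)-F(x',\bar y,\bar z)\ge-2W(q_1,x).\tag{17}$$
Call $v$ *good* if $4W(q_i,x)\le W(q_i)$ for $i=1,2$. By (16) and (17), if $v$ is good, then $F(v')\le F(\bar v)$ for all such $v'$.

*Step 3: most triples are good.* Fix $q$. A slab of width $6t$ meets $\mathbb B$ in volume at most $Ct$, so
$$\int_{\mathbb B}W(q,x)\,dx\le Ct\,W(q).$$
By Markov's inequality, the set $\{x\in\mathbb B:4W(q,x)>W(q)\}$ has volume at most $Ct$. It is empty if $W(q)=0$. For $v\in\mathbb B^3$, both $q_i$ lie in $2\mathbb B$. The changes of variables $y\mapsto q_1$ and $z\mapsto q_2$ have Jacobians between $2^{-d}$ and $2^d$. Therefore the triples in $\mathbb B^3$ that are not good have volume at most $Ct$.

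*Step 4: integration.* Let $\sigma^+(v)$ and $\sigma^-(v)$ be the largest and smallest values of $\sigma$ on the $\delta$-neighborhood of $v$. The map $v\mapsto\bar v$ is linear with determinant one, and it moves the points of $\mathbb B^3$ by at most $Ct$. By Steps 2 and 3,
$$\int_{\mathbb B^3}\sigma^+(v)\,dv\le\int_{\mathbb B^3}\sigma(\bar v)\,dv+Ct\le\int_{\mathbb B^3}\sigma(v)\,dv+Ct .$$
Interchanging $y$ and $z$ shows that $\int\sigma=0$ and $\int\sigma^-=-\int\sigma^+$. Hence $\int_{\mathbb B^3}(\sigma^+-\sigma^-)\le Ct$. The integrand is nonnegative, and it is at least 1 at every unstable triple. □

PROOF OF PROPOSITION 2

Fix $y$. Let $x_1,x_2\in Q$ have midpoint $m$, and write $K_i=K(x_i,y)$. We claim that
$$K_1K_2\le K_1\,K(x_1,m)+K_2\,K(x_2,m).\tag{18}$$
We may assume that $K_1,K_2>0$. By (5) and the triangle inequality,
$$\rho(x_1,m)+\rho(x_2,m)=\rho(x_1,x_2)\le\rho(x_1,y)+\rho(x_2,y).$$
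If $\rho(x_i,m)<\rho(x_i,y)$ for some $i$, then $K(x_i,m)=1$ and (18) holds. Otherwise $\rho(x_i,m)=\rho(x_i,y)$ for both $i$, and the right side of (18) equals $K_1^2+K_2^2\ge K_1K_2$.

Since $Q$ is convex, $\int_QK\big(x_1,\frac{x_1+x_2}2\big)\,dx_2\le2^dv$. Put $I=\int_QK(x,y)\,dx$. Integrating (18) over $Q\times Q$ gives $I^2\le2^{d+1}vI$. □

## References

[1] Balakrishnan, N. and Mojirsheibani, M. A simple method for combining estimates to improve the overall error rates in classification. *Computational Statistics*, 2015;30:1033-1049.

[2] Biau, G., Devroye, L., Dujmović, V., and Krzyżak, A. An affine invariant k-nearest neighbor regression estimate. *Journal of Multivariate Analysis*, 2012;112:24-34.

[3] Biau, G., Fischer, A., Guedj, B., and Malley, J.D. COBRA: A combined regression strategy. *Journal of Multivariate Analysis*, 2016;146:18-28.

[4] Breiman, L. Random forests. *Machine Learning*, 2001;45:5-32.

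[5] Cérou, F. and Guyader, A. Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics*, 2006;10:340-355.

[6] Cholaquidis, A., Fraiman, R., Kalemkerian, J., and Llop, P. A nonlinear aggregation type classifier. *Journal of Multivariate Analysis*, 2016;146:269-281.

[7] Collins, B., Kumari, S., and Pestov, V.G. Universal consistency of the k-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894; 2020.

[8] Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. NY: Springer; 1996.

[9] Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 1999;19:175-220.

[10] Györfi, L., Pestov, V.G., Walk, H., and Weiss, R. On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896; 2026.

[11] Hatko, S. *k-Nearest Neighbour Classification of Datasets with a Family of Distances*. M.Sc. thesis, University of Ottawa, arXiv:1512.00001; 2015.

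[12] Ishigami, Y. A simple regularization of hypergraphs. arXiv:math/0612838; 2006.

[13] Kozdoba, M. and Mannor, S. Dimension free generalization bounds for non linear metric learning. arXiv:2102.03802; 2021.

[14] Mojirsheibani, M. Combining classifiers via discretization. *Journal of the American Statistical Association*, 1999;94:600-609.

[15] Mojirsheibani, M. and Pouliot, W. A nearest-neighbor-based ensemble classifier and its large-sample optimality. *Journal of Statistical Computation and Simulation*, 2021;91(10). DOI: 10.1080/00949655.2021.1882458.

[16] Pestov, V.G. Universal consistency of the k-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058; 2025.

[17] Schapire, R.E., Freund, Y., Bartlett, P., and Lee, W.S. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998;26:1651-1686.

[18] Stone, C.J. Consistent nonparametric regression. *Annals of Statistics*, 1977;5:595-620.

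[19] Verma, N. and Branson, K. Sample complexity of learning Mahalanobis distance metrics. arXiv:1505.02729; 2015.
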